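\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title{Suprema of Bernoulli Processes:\\ Hardness, Smoothing and Deterministic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

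\begin{document}
\maketitle

\begin{abstract}
The Bernoulli width, or Rademacher complexity, of $N$ points in $\R^d$ is the expected maximum of their inner products with a random sign vector. Its Gaussian counterpart has had a deterministic polynomial-time approximation scheme since 2012. For signs, the available deterministic tools either lose a constant factor or take quasi-polynomial time. We give a deterministic algorithm that computes the Bernoulli width to any fixed relative accuracy in polynomial time. The width is the integral of a discrete $c$-transform from semi-discrete optimal transport. We smooth this transform with a discrete choice model and then vary the dependence structure of the integration variable until it is driven by only logarithmically many random symbols. A comparison inequality shows that the integral barely changes along the way. The outcome is a cubature rule of polynomial size that is accurate for all dual potentials at once. It therefore also approximates the maximal correlation between a discrete measure and the uniform measure on the Boolean or the solid hypercube, or the Gaussian measure.
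\end{abstract}

\section{Introduction}

Let $\mu$ be the uniform distribution on $\{\pm1\}^d$. The {\em Bernoulli width} of a set $\Y=\{\bm y_1,\ldots,\bm y_N\}\subseteq\R^d$ is
\[
 b(\Y)=\E_{\bm x\sim\mu}\Big[\max_{j\in[N]}\bm y_j^\top\bm x\Big].
\]
Through symmetrization, this quantity controls the suprema of empirical processes, and under the name of Rademacher complexity it is a standard measure of capacity in statistical learning \citep{BM02}. Its geometric characterization up to a universal factor, conjectured by Talagrand, was proved by \citet{BL14}; see \citet{LZ26} for a recent second proof. Monte Carlo sampling estimates $b(\Y)$ efficiently. We ask whether a deterministic polynomial-time algorithm can estimate it to any fixed relative accuracy.

For {\em Gaussian} noise this question was raised by \citet{Lee10} and \citet{Ding14}. \citet{DLP12} had obtained a constant-factor approximation from the majorizing measure theorem of \citet{Tal87}, and \citet{BDOS21} later recast that theorem as a statement about convex programs. \citet{Meka15} answered the question with an algorithm of runtime $\poly(d)N^{\tilde\OO(1/\eps^2)}$. He projects the points to $\OO(\eps^{-2}\log N)$ dimensions, invokes the Sudakov--Fernique inequality to show that the width is preserved, and then integrates over a grid.

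For {\em Bernoulli} noise the question has, to our knowledge, remained open. Meka's argument rests on the fact that pairwise distances determine the Gaussian width. This is false for signs: the isometric sets $\{\pm\bm e_1\}$ and $\{\pm(\bm e_1+\bm e_2)/\sqrt2\}$ have Bernoulli widths $1$ and $1/\sqrt2$. Chaining methods extend beyond the Gaussian case, and \citet{HUW25} use them to estimate the suprema of a class of canonical processes deterministically, but such characterizations hold only up to constants. Arbitrary accuracy can be reached with pseudorandom generators for polytopes. Building on \citet{HKM12}, \citet{OST22} fool intersections of $N$ halfspaces over $\{\pm1\}^d$ to error $\delta$ with seed length $\poly(\log N,1/\delta)\log d$. Integrating the distribution function of the maximum then approximates $b(\Y)$ in time $d^{\poly(\log N,1/\eps)}$, which is quasi-polynomial even for fixed~$\eps$.

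Our starting point is the work of \citet{TSK23} on semi-discrete optimal transport. Their hardness proof expresses an expected extremum over the hypercube as a transport cost optimized over the weights of the discrete measure. The Bernoulli width is a quantity of this kind; see also \citet{TSKN23} for transport from the Boolean cube. They then view the discrete $c$-transform as the value of a discrete choice problem and smooth it with noise whose marginals are prescribed but whose dependence structure is a decision variable, following \citet{NST09}. Our construction resembles theirs in two respects. We smooth the $c$-transform with the log-partition function, which arises in one of their models, and we treat the dependence structure of the integration variable itself as something to be designed. Where they select the coupling with the largest expected maximum, we look for a coupling with a very small support whose expected maximum matches that of independent noise.

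In our coupling each coordinate of $\bm x$ is a soft majority of the same $\OO_\eps(\log(dN))$ random symbols, taken with its own pattern of signs. The soft majority is bounded and usually close to $\pm1$, so it imitates a sign. It is also multilinear, so the $c$-transform remains convex in each symbol. Consequently, the effect of a symbol on the integral is governed by the Hessian of the smooth $c$-transform, which involves only the differences $\bm y_j-\bm y_{j'}$. It then suffices to control fewer than $N^2$ quadratic forms, though their coefficients now depend on the random symbols.

Several ingredients are borrowed. The plan of reducing the dimension and then enumerating is due to \citet{Meka15}. \citet{Cha05} used the Hessian of the log-partition function to prove Gaussian comparison inequalities, and our integration by parts is of the zero-bias type \citep{GR97}. Signs of random projections are familiar from hashing \citep{Cha02}, and pseudorandom points in the solid cube appear in \citet{CHHL19}. Our moment bound follows the decoupling proof of the Hanson--Wright inequality \citep{RV13} with a self-normalized exponential inequality \citep{PLS09} as input. \citet{EIO02} derandomized linear dimension reduction by conditional expectations.

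We obtain the following results.
\begin{enumerate}[label=\roman*.]
\item We compute $b(\Y)$ deterministically to relative accuracy $\eps$ in time $(dN/\eps)^{\OO(\eps^{-6}\log^2(2/\eps))}$ times a polynomial in the input length (Corollary~\ref{cor:ptas}). No assumption on $\Y$ is needed.
\item We construct a single cubature rule that integrates the discrete $c$-transform accurately for all dual potentials (Theorem~\ref{thm:main}). Its analysis rests on a comparison inequality for bounded multilinear noise (Proposition~\ref{prop:compare}).
\item We derive deterministic approximation schemes for the maximal correlation, that is, the coupling-dependent part of the quadratic transport cost, when one measure is discrete and the other is uniform on $\{\pm1\}^d$, uniform on $[-1,1]^d$ or Gaussian (Corollary~\ref{cor:ot}).
\end{enumerate}

Section~\ref{sec:hard} explains what accuracy one can hope for. Section~\ref{sec:smooth} introduces the noise model and proves the comparison inequality under a condition on the sign patterns. Section~\ref{sec:algo} shows how to meet this condition and deduces the algorithmic results.

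\paragraph{Notation.} We write $[N]=\{1,\ldots,N\}$, $\|\cdot\|$ for the Euclidean norm and $\one_{\mathcal E}$ for the indicator of an event~$\mathcal E$. The points $\bm y_1,\ldots,\bm y_N$ are rational and distinct, $N\ge2$, and $L$ is the bit length of the input. We set $\W=\{\bm y_j-\bm y_{j'}:j\ne j'\}$ and $D=\max_{\bm w\in\W}\|\bm w\|$. For $\bm\zeta\in[-1,1]^m$, the expression $\bm\sigma\sim\bm\zeta$ means that $\bm\sigma\in\{\pm1\}^m$ has independent components and mean~$\bm\zeta$.

\section{Hardness of Computing Bernoulli Widths}\label{sec:hard}

The following simple reduction, which may be folklore, puts our main result in perspective.

\begin{theorem}[Hardness]\label{thm:hard}
Computing $b(\Y)$ is \#P-hard even if all coordinates are integers of magnitude at most $2d$. Moreover, suppose that $b(\Y)$ can be computed deterministically to relative accuracy $\eps$ in time $\poly(L,1/\eps)$. Then the satisfaction probability of a DNF formula can be computed deterministically to absolute accuracy $\delta$ in time polynomial in its size and in $1/\delta$.
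\end{theorem}

\begin{proof}
Encode each consistent term of a DNF formula on $d$ variables by $\bm t\in\{-1,0,1\}^d$, so that $\bm x\in\{\pm1\}^d$ satisfies the term if and only if $\bm t^\top\bm x=\|\bm t\|_1$. Let $\Y\subseteq\mathbb Z^{1+d}$ consist of the points $(1-\|\bm t\|_1,\bm t)$, the origin and $(-2d,\bm0)$. The largest inner product with $(1,\bm x)$ is $1$ if $\bm x$ satisfies the formula and $0$ otherwise. The largest inner product with $(-1,\bm x)$ is always $2d$. Hence $b(\Y)=d+p/2$, where $p$ is the satisfaction probability. Computing $p$ is \#P-hard \citep{Val79}, and the second claim follows by setting $\eps=\delta/(2d+1)$.
\end{proof}

Fully polynomial deterministic DNF counting is a long-standing problem in derandomization; see \citet{GMR13}. We therefore aim for a runtime that is polynomial for every fixed~$\eps$.

\section{Smooth Expected Maxima}\label{sec:smooth}

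For the cost $c(\bm x,\bm y)=-\bm x^\top\bm y$, the discrete $c$-transform of a potential $\bm\phi\in\R^N$ is
\[
 \psi(\bm\phi,\bm x)=\max_{j\in[N]}\ \phi_j+\bm y_j^\top\bm x ,
\]
and $b(\Y)=\E_\mu[\psi(\bm0,\bm x)]$. The next theorem is our main result. Its proof is completed in Section~\ref{sec:condexp}.

\begin{theorem}[Deterministic cubature]\label{thm:main}
Given $\Y$, a rational $\eps\in(0,1)$ and an integer $n\ge dN/\eps$, one can compute deterministically, in time $n^{\OO(\eps^{-6}\log^2(2/\eps))}\poly(L)$, a discrete probability measure $\hat\mu$ on $[-1,1]^d$ with rational atoms and weights such that
\begin{equation}\label{eq:main}
 \E_\mu[\psi(\bm\phi,(1-\eps)\bm x)]-\frac Dn\ \le\ \E_{\hat\mu}[\psi(\bm\phi,\bm x)]\ \le\ \E_\mu[\psi(\bm\phi,\bm x)]+\frac Dn\qquad\forall\bm\phi\in\R^N.
\end{equation}
\end{theorem}

We fix the parameters of the construction once and for all, without optimizing constants. Set
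\[
 J=\lceil5/\eps\rceil,\qquad \eta=\frac1{9J^2},\qquad \Lambda=2^{14}\lceil\log_2J\rceil,\qquad k=300\lceil\log_2n\rceil .
\]
Let $m$ be the smallest perfect square with $m\ge2^{76}\Lambda^2k/\eta^3$, and put $\theta=J/\sqrt m$ and $q=1-\theta$. Here $m=\OO(\eps^{-6}\log^2(2/\eps)\log n)$ is the number of random symbols, $\eta$ is a relative tolerance, and $k$ is an even moment order. Appendix~\ref{app} verifies that
\begin{equation}\label{eq:par}
 9\eta m\theta^2=1,\qquad \theta\le\eta/50,\qquad k\le\eta m,\qquad 6\le J\le3n,\qquad \max\{m+1,n^{300}\}\le2^k .
\end{equation}

For the rest of this section we fix $\bm\phi$ and $\lambda>0$ and work with the smooth $c$-transform
\[
 F(\bm x)=\lambda\log\Big(\frac1N\sum_{j=1}^N\exp\big((\phi_j+\bm y_j^\top\bm x)/\lambda\big)\Big),
\]
which is the best-case expected utility under exponential marginal disturbances \citep[Example~3.8]{TSK23}. It is convex, and direct calculation gives
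\begin{equation}\label{eq:F}
 0\le\psi(\bm\phi,\bm x)-F(\bm x)\le\lambda\log N,\qquad
 \nabla^2F(\bm x)=\frac1{2\lambda}\sum_{j\ne j'}p_jp_{j'}(\bm y_j-\bm y_{j'})(\bm y_j-\bm y_{j'})^\top,
\end{equation}
where the choice probabilities $p_j$ are proportional to $\exp((\phi_j+\bm y_j^\top\bm x)/\lambda)$. The function $F$ enters only the analysis.

\subsection{Multilinear Noise Models}

For $s\in\mathbb Z$ define
\[
 u(s)=q^{|s|},\qquad f(s)=\sign(s)(1-u(s)),\qquad g(s)=\tfrac12\big(f(s+1)-f(s-1)\big).
\]
Thus $f$ is a soft sign function and $g$ is its slope. The function $g$ is even, with $g(0)=\theta$ and $g(s)=\theta u(s)(1+q)/(2q)$ for $s\neq0$. Therefore $\theta u\le g\le\theta u/q$, and
\begin{equation}\label{eq:g}
 0<g(s)\le\theta,\qquad \theta q\,u(s)\le g(s\pm1)\le\theta q^{-2}u(s)\qquad\forall s\in\mathbb Z.
\end{equation}
For a matrix $\bm H\in\{\pm1\}^{d\times m}$ with rows $\bm h_1,\ldots,\bm h_d$ and for $\bm\zeta\in[-1,1]^m$, define $\bm X(\bm H,\bm\zeta)\in[-1,1]^d$ through
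\[
 X_i(\bm H,\bm\zeta)=\E_{\bm\sigma\sim\bm\zeta}\big[f(\bm h_i^\top\bm\sigma)\big].
\]
This vector is affine in each $\zeta_l$. Its slope $\bm v_l=\partial\bm X/\partial\zeta_l$ has components
\begin{equation}\label{eq:v}
 v_{li}=\E_{\bm\sigma\sim\bm\zeta}\big[h_{il}\,g(\bm h_i^\top\bm\sigma-h_{il}\sigma_l)\big].
\end{equation}
Two consequences will be used repeatedly. The function $F(\bm X(\bm H,\bm\zeta))$ is convex in each $\zeta_l$, and if $\zeta_l=0$, then $\bm X(\bm H,\bm\zeta)$ does not depend on the $l$-th column of~$\bm H$.

Let $\bm A\in\{\pm1\}^{d\times m}$ be a fixed matrix and $\bm\Xi\in\{\pm1\}^{d\times m}$ a uniformly random one. For $\alpha\in[0,1]$, let $\bm\zeta$ be independent of $\bm\Xi$ with independent components that equal $1$, $-1$ and $0$ with probabilities $\alpha/2$, $\alpha/2$ and $1-\alpha$. Set
\[
 P_0(\alpha)=\E[F(\bm X(\bm A,\bm\zeta))]\qquad\text{and}\qquad P_1(\alpha)=\E[F(\bm X(\bm\Xi,\bm\zeta))].
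\]
The vectors $\bm X(\bm A,\bm\zeta)$ and $\bm X(\bm\Xi,\bm\zeta)$ have the same marginals, so their laws belong to the same Fr\'echet ambiguity set. The first takes at most $3^m$ values. The second behaves almost like a vector of independent signs.

\begin{lemma}[Random sign patterns]\label{lem:fresh}
We have $P_1(1)\le\E_\mu[F(\bm x)]$ and $P_1(1-8\eta)\ge\E_\mu[F((1-\eps)\bm x)]$.
\end{lemma}

\begin{proof}
Given $\bm\zeta$, the components of $\bm X=\bm X(\bm\Xi,\bm\zeta)$ are independent, identically distributed and symmetric because $f$ is odd. Hence $\bm X$ has the law of $(|X_i|x_i)_{i\in[d]}$ with an independent $\bm x\sim\mu$. The function $\bm t\mapsto\E_\mu[F(t_1x_1,\ldots,t_dx_d)]$ is convex and is even in each $t_i$, and thus it is non-decreasing in each $t_i\ge0$. This proves the first claim. By Jensen's inequality, the second follows once we show that $\E|X_1|\ge1-\eps$ for $\alpha=1-8\eta$.

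Condition on $\bm\zeta$, and let $m'$ be its number of zeros. Then $X_1=\E[f(S)\mid S_1]$, where $S=S_1+S_2$ and where $S_1$ and $S_2$ are independent sums of $m-m'$ and $m'$ uniform signs. If $|S|>|S_2|$, then $S_1$ and $S$ have the same sign. Therefore
\[
 1-\E|X_1|\le\E[1-\sign(S_1)f(S)]\le\E[u(S)]+2\,\PP(|S|\le|S_2|).
\]
A sum of $t\ge1$ uniform signs takes each value with probability at most $t^{-1/2}$. Hence $\E[u(S)]\le2/(\theta\sqrt m)=2/J$. Given $S_2$, the event $|S|\le|S_2|$ confines $S_1$ to at most $|S_2|+1$ of its possible values. If $m'\le m/2$, this gives $\PP(|S|\le|S_2|)\le(\sqrt{m'}+1)\sqrt{2/m}$, and if $m'>m/2$, the same bound is trivial. As $\E[m']=8\eta m$, its average over $\bm\zeta$ is at most $4\sqrt\eta+\sqrt{2/m}\le3/(2J)$. We conclude that $\E|X_1|\ge1-5/J\ge1-\eps$.
\end{proof}

\subsection{Balanced Sign Matrices}\label{sec:balanced}

To compare $P_0$ with $P_1$ we will need the cross terms in $\sum_l(\bm w^\top\bm v_l)^2$ to cancel for all $\bm w\in\W$. The slopes $v_{li}$ are tiny when $X_i$ is close to $\pm1$, so the cancellation must be measured relative to their current size. We now express this requirement as a finite sum.

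A {\em pattern} $\omega$ is a word of $m$ letters $(c_l,e_l,\sigma_l,\sigma'_l)\in\{0,1\}^2\times\{\pm1\}^2$. It determines the set $M=\{l:e_l=1\}$ and the random matrix $\bm H$ whose $l$-th column is that of $\bm A$ if $c_l=0$ and that of $\bm\Xi$ if $c_l=1$. Let $\Omega$ be the set of patterns with $|M|\le2\eta m$. For $\bm h\in\{\pm1\}^m$ put
\[
 \bm V(\bm h,\bm\sigma)=\big(h_l\,g(\bm h^\top\bm\sigma-h_l\sigma_l)\big)_{l\in M},
\]
and for $\bm w\in\W$ define
\[
 Q=\sum_{i\ne i'}w_iw_{i'}\bm V(\bm h_i,\bm\sigma)^\top\bm V(\bm h_{i'},\bm\sigma'),\qquad
 R_i=w_i^2\big(u(\bm h_i^\top\bm\sigma)^2+u(\bm h_i^\top\bm\sigma')^2\big),\qquad R=\sum_{i=1}^dR_i .
\]
We round the normalizer $R$ to $\hat R=\delta_{\bm w}\sum_i\lceil R_i/\delta_{\bm w}\rceil$, where $\delta_{\bm w}=2^{-k}\|\bm w\|^2/d$. Then
\begin{equation}\label{eq:round}
 0<R\le\hat R\le R+2^{-k}\|\bm w\|^2\le3\|\bm w\|^2\qquad\text{and}\qquad \hat R/\delta_{\bm w}\in[3d\,2^k].
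\end{equation}
Finally, let $\pi(\omega)$ be the reciprocal of the number of distinct rearrangements of the word $\omega$. As in the method of types \citep{Csi98}, we have $\sum_\omega\pi(\omega)\le(m+1)^{16}$, and any random pattern with independent and identically distributed letters equals $\omega$ with probability at most $\pi(\omega)$.

\begin{definition}[Balanced matrix]
Let $\gamma=\theta^2\eta^2m/2500$. We call $\bm A$ {\em balanced} if
\[
 \Psi(\bm A)=\sum_{\bm w\in\W}\sum_{\omega\in\Omega}\pi(\omega)\,\E_{\bm\Xi}\Big[\big(Q/(\gamma\hat R)\big)^k\Big]\le2^{-k}.
\]
\end{definition}

This condition involves neither $\bm\phi$ nor $\lambda$.

\subsection{A Comparison Inequality}

\begin{proposition}[Comparison of fixed and random sign patterns]\label{prop:compare}
Let $\bm A$ be balanced, and set $\kappa=2^{-k}dJ^2D^2/\lambda$. Then
\[
 P_c(\alpha)\le P_{1-c}(\alpha+4\eta)+\kappa/\eta\qquad\forall c\in\{0,1\},\ \forall\alpha\in[1-8\eta,1-4\eta].
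\]
\end{proposition}

The proof interpolates between the two models. The parameters of the interpolation are $\alpha_0,\alpha_1\ge0$ with $1-8\eta\le\alpha_0+\alpha_1\le1-2\eta$ and $r_0,r_1\in[0,1]$. Independently of the other columns and of $\bm\Xi$, column $l$ receives a type, a source $c_l$ and an amplitude $\zeta_l$ as follows.
\begin{itemize}
\item For each $c\in\{0,1\}$, with probability $\alpha_c$ it is {\em hard} with source $c$, and $\zeta_l$ is a uniform sign.
\item For each $c\in\{0,1\}$, with probability $\eta$ it is {\em soft} with source $c$, and $\zeta_l=r_c\tau$, where $\tau$ is drawn from the density $1-|t|$ on $[-1,1]$.
\item Otherwise it is {\em idle} with source $0$, and $\zeta_l=0$.
\end{itemize}
The sources determine $\bm H$ as in Section~\ref{sec:balanced}. Let $\bm X=\bm X(\bm H,\bm\zeta)$, let $M_c$ be the set of soft columns with source $c$, and define
\[
 G=\E[F(\bm X)],\qquad K_c=\E\Big[\sum_{l\in M_c}\bm v_l^\top\nabla^2F(\bm X)\bm v_l\Big].
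\]
The soft columns allow us to express all derivatives of $G$ through the Hessian at the {\em same} random point $\bm X$, so that errors from different columns can cancel.

\begin{lemma}[Derivatives]\label{lem:der}
We have $\partial G/\partial r_c\le K_c/2$. If $r_c=1$, then $\partial G/\partial\alpha_c=K_c/(2\eta)$.
\end{lemma}

\begin{proof}
Condition on $\bm\Xi$ and on the data of all columns but $l$. Let $\chi_l(t)$ be the value of $F(\bm X)$ when column $l$ has source $c$ and amplitude $t$. Then $\chi_l''(t)=\bm v_l^\top\nabla^2F(\bm X)\bm v_l\ge0$, and $\chi_l(0)$ is also the value when column $l$ is idle. In particular, $K_c=\eta\sum_l\E[\chi_l''(r_c\tau)]$. The function $G$ is a polynomial in $(\alpha_0,\alpha_1)$ whose coefficients are smooth in $(r_0,r_1)$. The product rule and Taylor's formula yield
\[
 \frac{\partial G}{\partial\alpha_c}=\sum_{l=1}^m\E\Big[\frac{\chi_l(1)+\chi_l(-1)}2-\chi_l(0)\Big]=\frac12\sum_{l=1}^m\E[\chi_l''(\tau)],
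\]
which proves the second claim. The function $(1-|t|)^2(1+2|t|)/6$ vanishes at $\pm1$ and has derivative $-t(1-|t|)$. Integration by parts thus gives
\[
 \frac{\partial G}{\partial r_c}=\eta\sum_{l=1}^m\E[\tau\chi_l'(r_c\tau)]=\eta r_c\sum_{l=1}^m\E\Big[\frac{(1-|\tau|)(1+2|\tau|)}6\chi_l''(r_c\tau)\Big]\le\frac{K_c}2.\qedhere
\]
\end{proof}

\begin{lemma}[Matching curvatures]\label{lem:match}
If $\bm A$ is balanced, then $K_c\le(1+\eta)K_{1-c}+\kappa$ for both $c\in\{0,1\}$ and for all admissible values of $\alpha_0,\alpha_1,r_0,r_1$.
\end{lemma}

\begin{proof}
Put $S_c(\bm w)=\sum_{l\in M_c}(\bm w^\top\bm v_l)^2$. By the Hessian formula in \eqref{eq:F},
\begin{equation}\label{eq:Delta}
 K_c-(1+\eta)K_{1-c}\le\frac{\E[\Delta]}{2\lambda},\qquad\text{where}\quad\Delta=\max_{\bm w\in\W}\big(S_c(\bm w)-(1+\eta)S_{1-c}(\bm w)\big)_+ .
\end{equation}
Let $\mathcal E$ be the event that $|M_0|$ and $|M_1|$ both lie within $\eta^2m/10$ of $\eta m$ and that at most $9\eta m$ columns are not hard. Chernoff's inequality gives $\PP(\mathcal E^{\mathsf c})\le4e^{-\eta^3m/300}+e^{-\eta m/24}\le2^{-k}$. As $|v_{li}|\le\theta$, we always have $\Delta\le md\theta^2D^2=dJ^2D^2$. Hence
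\begin{equation}\label{eq:bad}
 \E[\Delta\one_{\mathcal E^{\mathsf c}}]\le2^{-k}dJ^2D^2 .
\end{equation}

Now fix an outcome in $\mathcal E$, a vector $\bm w\in\W$ and either source $c$. Let $\E'$ denote expectation over two independent vectors $\bm\sigma,\bm\sigma'\sim\bm\zeta$. Put $U_i=\E'[u(\bm h_i^\top\bm\sigma)]$ and $\Sigma=\theta^2\eta m\sum_iw_i^2U_i^2$, and note that $\Sigma$ does not depend on $c$. Consider the pattern with letters $(c_l,\one_{l\in M_c},\sigma_l,\sigma_l')$, which belongs to $\Omega$. Expanding the squares and using \eqref{eq:v}, we find
\begin{equation}\label{eq:split}
 S_c(\bm w)=\sum_{l\in M_c}\sum_{i=1}^dw_i^2v_{li}^2+\E'[Q].
\end{equation}
By \eqref{eq:g} we have $\theta qU_i\le|v_{li}|\le\theta q^{-2}U_i$. As $\theta\le\eta/50$, both $q^2$ and $q^{-4}$ are within $\eta/10$ of~$1$. The first term in \eqref{eq:split} therefore lies between $(1-\eta/10)^2\Sigma$ and $(1+\eta/10)^2\Sigma$.

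For the second term, the inequality $|t|\le1+t^k$ and \eqref{eq:round} imply that
\[
 |\E'[Q]|\le\gamma\,\E'[R]+e_c(\bm w),\qquad\text{where}\quad e_c(\bm w)=\gamma D^2\big(2^{-k}+3T_c(\bm w)\big),\quad T_c(\bm w)=\E'\big[(Q/(\gamma\hat R))^k\big].
\]
At most $9\eta m=\theta^{-2}$ components of $\bm\zeta$ differ from $\pm1$. Lemma~\ref{lem:signs}\,(i) thus gives $\E'[R]\le250\sum_iw_i^2U_i^2$, that is, $\gamma\,\E'[R]\le\eta\Sigma/10$. Altogether, for both sources,
\[
 (1-3\eta/10)\Sigma-e_c(\bm w)\le S_c(\bm w)\le(1+\eta/3)\Sigma+e_c(\bm w).
\]
Since $1+\eta/3\le(1+\eta)(1-3\eta/10)$, the terms involving $\Sigma$ drop out of $\Delta$, and on $\mathcal E$ we obtain
\[
 \Delta\le\gamma D^2\Big(3\cdot2^{-k}+6\sum_{\bm w\in\W}\big(T_0(\bm w)+T_1(\bm w)\big)\Big).
\]
Without conditioning, the letters of our pattern are independent, identically distributed and independent of $\bm\Xi$. Hence $\E[\one_{\mathcal E}\sum_{\bm w}T_c(\bm w)]\le\Psi(\bm A)\le2^{-k}$ for each $c$. As $\gamma=\eta/22500$, this yields $\E[\Delta\one_{\mathcal E}]\le15\gamma D^22^{-k}\le2^{-k}D^2$. The claim now follows from \eqref{eq:Delta} and \eqref{eq:bad}.
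\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
By convexity in each amplitude, the expectation of $F(\bm X)$ cannot decrease when an idle column becomes soft or hard, with any source, or when a soft column becomes hard with the same source. Hence $P_c(\alpha)\le G$ at the parameters $\alpha_c=\alpha$, $\alpha_{1-c}=0$ and $r_0=r_1=1$. From there we follow two segments, each parameterized by $s\in[0,1]$.

On the first segment we set $\alpha_c=(1-s)\alpha$ and $\alpha_{1-c}=(1+\eta)s\alpha$. Lemmas~\ref{lem:der} and~\ref{lem:match} give
\[
 \frac{\mathrm dG}{\mathrm ds}=\frac\alpha{2\eta}\big((1+\eta)K_{1-c}-K_c\big)\ge-\frac\kappa{2\eta}.
\]
On the second segment we keep $\alpha_c=0$ and $r_{1-c}=1$ and set $r_c=1-s$ and $\alpha_{1-c}=(1+\eta)(\alpha+\eta s)$. The same lemmas give
\[
 \frac{\mathrm dG}{\mathrm ds}\ge\frac12\big((1+\eta)K_{1-c}-K_c\big)\ge-\frac\kappa2 .
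\]
Both segments are admissible because $\alpha\le\alpha_0+\alpha_1\le\alpha+2\eta$ throughout. At the end point the soft columns with source $c$ have amplitude $0$ and thus act as idle ones. Making the other soft columns hard and turning a suitable fraction of the idle columns into hard ones shows that $G\le P_{1-c}(\alpha+4\eta)$ there. The total loss along the path is at most $\kappa/\eta$.
\end{proof}

\section{Deterministic Computation of Expected Maxima}\label{sec:algo}

It remains to find a balanced matrix. Section~\ref{sec:random} bounds the mean of $\Psi$ over a random matrix, Section~\ref{sec:condexp} removes the randomness, and Section~\ref{sec:appl} draws the consequences.

\subsection{Moment Bounds for Random Sign Matrices}\label{sec:random}

\begin{proposition}[Existence of balanced matrices]\label{prop:random}
If $\bm A$ is uniformly distributed on $\{\pm1\}^{d\times m}$, then $\E[\Psi(\bm A)]\le2^{-k}$.
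\end{proposition}

The components of $\bm V(\bm h,\bm\sigma)$ are dependent, and their common scale $u(\bm h^\top\bm\sigma)$ is random. The next lemma shows that the vector is nevertheless sub-Gaussian relative to this scale.

\begin{lemma}[Self-normalized bound]\label{lem:self}
Fix $\bm\sigma\in\{\pm1\}^m$ and $M\subseteq[m]$ with $|M|\le2\eta m$. If $\bm h$ is uniform on $\{\pm1\}^m$, then
\[
 \E\Big[\exp\Big(\bm z^\top\bm V(\bm h,\bm\sigma)/\theta-\Lambda\|\bm z\|^2u(\bm h^\top\bm\sigma)^2\Big)\Big]\le1\qquad\forall\bm z\in\R^M.
\]
\end{lemma}

\begin{proof}
After multiplying $h_l$ and $z_l$ by $\sigma_l$, we may assume that all $\sigma_l=1$. We may also assume that $t=\|\bm z\|>0$. With $S=\sum_{l\in[m]}h_l$ we have
\[
 h_l\,g(S-h_l)=h_l\,\frac{g(S-1)+g(S+1)}2+\frac{g(S-1)-g(S+1)}2 .
\]
By \eqref{eq:g}, the first fraction is at most $2\theta u(S)$, and the second has modulus at most $\theta u(S)(q^{-2}-q)/2\le2\theta^2u(S)$. Put $B=\sum_{l\in M}z_lh_l/t$, $Y=2(|B|+1)$ and $a=t\,u(S)\le t$. Since $\theta^2|M|\le1$, we obtain $|\bm z^\top\bm V|/\theta\le aY$. As $\bm V$ is odd and $u(S)$ is even in $\bm h$, the expectation in the lemma is at most $\E[Z]$, where $Z=\cosh(aY)e^{-\Lambda a^2}$.

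The bound $\E[e^{sB}]\le e^{s^2/2}$, averaged over a centered Gaussian $s$ of variance $1/2$, gives $\E[e^{B^2/4}]\le\sqrt2$. As $Y^2\le8(B^2+1)$, it follows that $\E[e^{Y^2/32}]\le2$. Put $\beta=\min\{1,t^2\}$ and distinguish two cases.

\textbf{Case I ($Y^2\le\Lambda$):} Here $Z\le e^{-\Lambda a^2/2}\le1$. If also $u(S)\ge1/2$, then $Z\le e^{-t^2}\le1-\beta/2$.

\textbf{Case II ($Y^2>\Lambda$):} If $t\le1$, then $Z\le\cosh(tY)\le1+t^2e^Y$. If $t>1$, then $Z\le e^{aY-\Lambda a^2}\le e^{Y^2/(4\Lambda)}$. As $Y>128$, either bound implies that $Z\le1+\beta e^{Y^2/64}\le1+\beta e^{-\Lambda/64}e^{Y^2/32}$.

Lemma~\ref{lem:signs}\,(ii) gives $\PP(u(S)\ge1/2)\ge1/(16J)$, and Markov's inequality gives $\PP(Y^2>\Lambda)\le2e^{-\Lambda/32}$. Therefore
\[
 \E[Z]\le1-\frac\beta2\Big(\frac1{16J}-2e^{-\Lambda/32}\Big)+2\beta e^{-\Lambda/64}\le1,
\]
where the last inequality holds because $e^{\Lambda/64}\ge J^{256}\ge96J$.
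\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Fix $\bm w\in\W$, $\omega\in\Omega$ and $\rho>0$. As both $\bm A$ and $\bm\Xi$ are now random, the rows of $\bm H$ are independent and uniform. For $I\subseteq[d]$ put
\[
 \bm Z_I=\frac1\theta\sum_{i\in I}w_i\bm V(\bm h_i,\bm\sigma),\qquad \bm Z'_I=\frac1\theta\sum_{i\in I}w_i\bm V(\bm h_i,\bm\sigma'),\qquad R_I=\sum_{i\in I}R_i .
\]
Lemma~\ref{lem:self} and independence imply that $\E[\exp(\bm z^\top\bm Z_I-\Lambda\|\bm z\|^2R_I)]\le1$ for all $\bm z$. Rescaling $\bm z\neq\bm0$ and applying Markov's inequality gives $\PP(|\bm z^\top\bm Z_I|\ge s,\,R_I\le\rho)\le2\exp(-s^2/(4\Lambda\rho\|\bm z\|^2))$. We integrate this tail bound and use $(k/2)!\le(k-1)!!$ to obtain
\begin{equation}\label{eq:lin}
 \E\big[(\bm z^\top\bm Z_I)^k\one_{R_I\le\rho}\big]\le2\,(k-1)!!\,(4\Lambda\rho)^{k/2}\|\bm z\|^k .
\end{equation}
The same bound holds for $\bm Z_I'$. For a standard Gaussian $\bm z\in\R^M$ we have $\E_{\bm z}[(\bm z^\top\bm Z'_I)^k]=(k-1)!!\,\|\bm Z'_I\|^k$ and $\E\|\bm z\|^k\le(|M|+k)^{k/2}\le(4\eta m)^{k/2}$. Averaging over $\bm z$ thus yields
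\begin{equation}\label{eq:norm}
 \E\big[\|\bm Z_I'\|^k\one_{R_I\le\rho}\big]\le2\,(16\Lambda\rho\eta m)^{k/2}.
\end{equation}
Let $\bar I=[d]\setminus I$. The event $R\le\rho$ implies that $R_I\le\rho$ and $R_{\bar I}\le\rho$. We condition on the rows in $\bar I$, apply \eqref{eq:lin} with $\bm z=\bm Z'_{\bar I}$ and then apply \eqref{eq:norm} to $\bar I$. As $(k-1)!!\le k^{k/2}$, this gives
\[
 \E\big[(\bm Z_I^\top\bm Z'_{\bar I})^k\one_{R\le\rho}\big]\le4\big(8\Lambda\rho\sqrt{k\eta m}\big)^k .
\]
The quantity $Q$ is the average of $4\theta^2\bm Z_I^\top\bm Z_{\bar I}'$ over all $I\subseteq[d]$. By Jensen's inequality,
\[
 \E\big[Q^k\one_{R\le\rho}\big]\le\big(64\Lambda\theta^2\rho\sqrt{k\eta m}\big)^k=\Big(160000\,\Lambda\sqrt{k/(\eta^3m)}\ \gamma\rho\Big)^k\le(2^{-20}\gamma\rho)^k,
\]
where the last step uses the choice of $m$. By \eqref{eq:round}, $\hat R$ takes at most $3d\,2^k$ values, and $\hat R=\rho$ implies that $R\le\rho$. Summing over these values, over $\omega$ and over $\bm w$, and using \eqref{eq:par}, we find
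\[
 \E[\Psi(\bm A)]\le3dN^2\,(m+1)^{16}\,2^k\,2^{-20k}\le2^{-k}.\qedhere
\]
\end{proof}

\subsection{The Method of Conditional Expectations}\label{sec:condexp}

Algorithm~\ref{alg} fixes the rows of $\bm A$ one after the other. It is efficient because polynomials of degree $\OO(k)$ in $\OO(m)$ variables have only $2^{\OO(m)}$ coefficients.

\begin{algorithm}[h]
\caption{Construction of the cubature rule}\label{alg}
\begin{algorithmic}[1]
\Require $\Y$, $\eps$, $n$
\For{$i=1,\ldots,d$}
\State Choose $\bm a_i\in\{\pm1\}^m$ to minimize $\E[\Psi(\bm A)\mid\bm a_1,\ldots,\bm a_i]$, the later rows being uniform
\EndFor
\Ensure The law $\hat\mu$ of $\bm X(\bm A,\bm\zeta)$ for independent $\zeta_l$ with $\PP(\zeta_l=0)=4\eta$ and $\PP(\zeta_l=\pm1)=\frac12-2\eta$ each
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Exact conditional expectations]\label{lem:dp}
Each conditional expectation in Algorithm~\ref{alg} can be computed exactly in time $2^{\OO(m)}\poly(L)$.
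\end{lemma}

\begin{proof}
There are at most $N^216^m=2^{\OO(m)}$ pairs $(\bm w,\omega)$, so we may fix one. The ratio $Q/\hat R$ is invariant under scaling of $\bm w$, so we may take $\bm w$ integral. Given the rows of $\bm A$ chosen so far, the rows $\bm h_i$ are independent, and each is uniform on an explicit subcube of $\{\pm1\}^m$. Write $\bm V_i=\bm V(\bm h_i,\bm\sigma)$ and $\bm V_i'=\bm V(\bm h_i,\bm\sigma')$, and define
\[
 \bm s_i=(w_i\bm V_i,\ w_i\bm V_i',\ w_i^2\bm V_i^\top\bm V_i')\in\mathbb Q^{2|M|+1},\qquad \ell_i=\lceil R_i/\delta_{\bm w}\rceil .
\]
Both depend only on $\bm h_i$. Moreover, $Q=(\sum_iw_i\bm V_i)^\top(\sum_iw_i\bm V_i')-\sum_iw_i^2\bm V_i^\top\bm V_i'$ is a quadratic polynomial in $\sum_i\bm s_i$, and $\hat R=\delta_{\bm w}\sum_i\ell_i$. For $i=0,\ldots,d$ we tabulate
\[
 \E\big[\mathfrak m(\bm s_1+\cdots+\bm s_i)\,\one_{\ell_1+\cdots+\ell_i=\ell}\big]
\]
for all monomials $\mathfrak m$ of degree at most $2k$ and all integers $0\le\ell\le3d\,2^k$. There are at most $\binom{2m+1+2k}{2k}$ such monomials, so each table has $2^{\OO(m)}$ entries. Table $i$ follows from table $i-1$ by enumerating $\bm h_i$ and applying the binomial theorem. Table $d$ determines $\E[Q^k\one_{\hat R=\ell\delta_{\bm w}}]$ for every $\ell$ and hence the desired expectation.

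All possible $\bm s_i$ have a common denominator with $\poly(m)$ bits, and all probabilities are multiples of $2^{-md}$. The table entries thus have $\poly(m,L)$ bits, and the final sum of $2^{\OO(m)}$ rational numbers can be formed within the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditional expectation in Algorithm~\ref{alg} never increases. By Proposition~\ref{prop:random}, the final matrix $\bm A$ is therefore balanced. The measure $\hat\mu$ has at most $3^m$ atoms, and each coordinate of an atom is a sum of at most $2^m$ explicit rational terms. By Lemma~\ref{lem:dp}, the total runtime is $2^{\OO(m)}\poly(L)$, as claimed.

Fix now any $\bm\phi$, and set $\lambda=D/(2nN)$. By construction, $\E_{\hat\mu}[F(\bm x)]=P_0(1-4\eta)$. We apply Proposition~\ref{prop:compare} with $(c,\alpha)=(1,1-8\eta)$ and with $(c,\alpha)=(0,1-4\eta)$. Together with Lemma~\ref{lem:fresh}, this gives
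\[
 \E_\mu[F((1-\eps)\bm x)]-\kappa/\eta\le\E_{\hat\mu}[F(\bm x)]\le\E_\mu[F(\bm x)]+\kappa/\eta .
\]
By \eqref{eq:par}, we have $\kappa/\eta=18\,dNnJ^42^{-k}D\le D/(2n)$. By \eqref{eq:F}, replacing $F$ with $\psi(\bm\phi,\cdot)$ costs at most a further $\lambda\log N\le D/(2n)$ in each inequality. This proves \eqref{eq:main}.
\end{proof}

\subsection{Bernoulli Widths and Optimal Transport}\label{sec:appl}

Suppose that the components of $\bm x$ are independent and are all uniform signs, all uniform on $[-1,1]$ or all standard Gaussian. Then $Z=\bm w^\top\bm x$ satisfies $\E[Z^4]\le3\E[Z^2]^2$, and H\"older's inequality implies that
\begin{equation}\label{eq:khin}
 \E|Z|\ge\E[Z^2]^{3/2}/\E[Z^4]^{1/2}\ge\sqrt{\E[Z^2]/3}\ge\|\bm w\|/3 .
\end{equation}
This bound turns the additive error in \eqref{eq:main} into a relative one.

\begin{corollary}[Approximation scheme for Bernoulli widths]\label{cor:ptas}
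Given $\Y$ and a rational $\eps\in(0,1)$, one can compute $\hat b$ with $|\hat b-b(\Y)|\le\eps\,b(\Y)$ deterministically in time $(dN/\eps)^{\OO(\eps^{-6}\log^2(2/\eps))}\poly(L)$.
\end{corollary}

\begin{proof}
Restricting the maximum to two points at distance $D$ and using \eqref{eq:khin} shows that $b(\Y)\ge D/6$. Apply Theorem~\ref{thm:main} with accuracy $\eps/2$ and $n=\lceil12dN/\eps\rceil$, and return $\hat b=\E_{\hat\mu}[\psi(\bm0,\bm x)]$. The claim follows from \eqref{eq:main} because $\psi(\bm0,\cdot)$ is positively homogeneous and $D/n\le\eps\,b(\Y)/2$.
\end{proof}

For a probability measure $\mu'$ with finite second moments and $\nu=\sum_j\nu_j\delta_{\bm y_j}$, let $C(\mu',\nu)$ be the maximum of $\E[\bm x^\top\bm y]$ over all couplings of $\mu'$ and $\nu$. The squared $2$-Wasserstein distance equals $\E_{\mu'}\|\bm x\|^2+\E_\nu\|\bm y\|^2-2C(\mu',\nu)$. Semi-discrete Kantorovich duality for the quadratic cost \citep[Lemma~3.1]{TSK23} can thus be written as
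\begin{equation}\label{eq:dual}
 C(\mu',\nu)=\inf_{\bm\phi\in\R^N}\ \E_{\mu'}[\psi(\bm\phi,\bm x)]-\bm\nu^\top\bm\phi .
\end{equation}

\begin{corollary}[Approximation scheme for maximal correlations]\label{cor:ot}
Let $\mu'$ be the uniform measure on $\{\pm1\}^d$, the uniform measure on $[-1,1]^d$ or the standard Gaussian measure. If the weights of $\nu$ are rational and $\underline\nu=\min_j\nu_j>0$, then $C(\mu',\nu)$ can be computed deterministically to relative accuracy $\eps$ in time $(dN/(\eps\underline\nu))^{\OO(\eps^{-6}\log^2(2/\eps))}\poly(L)$.
\end{corollary}

\begin{proof}
Choose $\bm w=\bm y_j-\bm y_{j'}$ of norm $D$, and construct a coupling as follows. With probability $2\underline\nu$, send $\bm x$ to $\bm y_j$ or $\bm y_{j'}$ according to the sign of $\bm w^\top\bm x$, breaking ties with a fair coin. Otherwise, send it to an independent draw from the remaining mass of $\nu$. By \eqref{eq:khin}, this shows that $C(\mu',\nu)\ge\underline\nu\,\E|\bm w^\top\bm x|\ge\underline\nu D/3$.

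Set $n=\lceil12dN/(\eps\underline\nu)\rceil$. Each coordinate of $\bm x\sim\mu'$ can be coupled to a weighted sum $\sum_{s=1}^t\beta_s\xi_s$ of $t\le n^4$ uniform signs with $\|\bm\beta\|\le1$ and mean absolute error at most $n^{-2}$. For signs this is trivial, and for the uniform law we take $\beta_s=2^{-s}$ and $t=\lceil2\log_2n\rceil$. For the Gaussian law we take $\beta_s=n^{-2}$ and $t=n^4$, since a normalized sum of $t$ signs is within $1$-Wasserstein distance $t^{-1/2}$ of the standard Gaussian \citep{Gol10}. We obtain a matrix $\bm B\in\mathbb Q^{d\times dt}$ of full row rank and operator norm at most $1$ such that $\E\|\bm x-\bm B\bm\xi\|\le1/n$ for a uniform sign vector $\bm\xi$.

The function $\bm x\mapsto\psi(\bm\phi,\bm x)-\bm y_1^\top\bm x$ is $D$-Lipschitz, and both $\bm x$ and $\bm B\bm\xi$ are centered. Replacing $\bm x$ with $\bm B\bm\xi$ thus changes \eqref{eq:dual} by at most $D/n$. The new value $C'$ is the maximal correlation between $\bm\xi$ and the atoms $\bm B^\top\bm y_j$, whose diameter is at most $D$. Apply Theorem~\ref{thm:main} to these atoms with accuracy $\eps/2$ and with $n^5$ in place of $n$. Let $\hat C$ be the maximal correlation for the resulting measure $\hat\mu$, which is the value of an explicit linear program. Subtracting $\bm\nu^\top\bm\phi$ in \eqref{eq:main} and taking infima yields $(1-\eps/2)C'-D/n\le\hat C\le C'+D/n$. The claim follows because $2D/n\le\eps\,C(\mu',\nu)/2$.
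\end{proof}

These results concern computational complexity, and the constants are far too large for numerical use. For Gaussian widths the exponent of \citet{Meka15} is smaller than ours. The rule $\hat\mu$ depends on $\Y$, and we do not know whether an oblivious rule of polynomial size can be constructed, or whether the theorem extends to arbitrary product measures.

\appendix
\section{Elementary Estimates}\label{app}

We first verify \eqref{eq:par}. The identity holds because $\theta^2m=J^2$. The choice of $m$ gives $k\le\eta m$ and $\theta\le2^{-38}J\eta^{3/2}\le\eta/50$. We have $6\le J\le6/\eps\le3n$ because $n\ge2/\eps$, and $n^{300}\le2^k$ by the definition of $k$. Finally, $\Lambda\le2^{14}J$ and $\eta^{-3}\le2^{10}J^6$ imply that $m\le2^{77}\Lambda^2k/\eta^3\le2^{115}J^8k\le2^{128}n^8k$. Hence $m+1\le n^{137}k\le2^{k/2}2^{k/2}$.

\begin{lemma}[Sums of signs]\label{lem:signs}
The following hold.
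\begin{enumerate}[label=(\roman*)]
\item If at most $\theta^{-2}$ components of $\bm\zeta\in[-1,1]^m$ differ from $\pm1$, $\bm\sigma\sim\bm\zeta$ and $\bm h\in\{\pm1\}^m$, then $S=\bm h^\top\bm\sigma$ satisfies $\E[u(S)^2]\le125\,\E[u(S)]^2$.
\item If $S$ is a sum of $m$ independent uniform signs, then $\PP(u(S)\ge1/2)\ge1/(16J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $\bar s=\E[S]$ and $\vartheta=-\log q\le1.01\,\theta$. The ratio $u(S)/q^{|\bar s|}$ lies between $e^{-\vartheta|S-\bar s|}$ and $e^{\vartheta|S-\bar s|}$. As $S$ has at most $\theta^{-2}$ non-constant summands, we have $\E|S-\bar s|\le1/\theta$, and Hoeffding's lemma gives $\E[e^{2\vartheta|S-\bar s|}]\le2e^{2\vartheta^2/\theta^2}$. Jensen's inequality gives $\E[u(S)]\ge q^{|\bar s|}e^{-\vartheta/\theta}$. Hence $\E[u(S)^2]/\E[u(S)]^2\le2\exp(2\cdot1.01^2+2\cdot1.01)\le125$.

For (ii), Chebyshev's inequality shows that the interval $[-2\sqrt m,2\sqrt m]$, which contains at most $3\sqrt m$ possible values of $S$, has probability at least $3/4$. At least $\sqrt m/(4J)$ of these values satisfy $|S|\le\sqrt m/(2J)$, and they are the most likely ones. Their total probability is thus at least $1/(16J)$, and each of them satisfies $u(S)\ge1-\theta|S|\ge1/2$.
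\end{proof}

\end{document}
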